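\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\CT}{CT}
\DeclareMathOperator{\Ent}{Ent}

\begin{document}

\title{\textbf{How Many Types Does a Representative-Agent Model of Learning Need?}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Golub and Jackson study learning by repeated averaging through a small matrix that records the shares of links between types of agents. We determine how many types this matrix needs in order to predict beliefs in an undirected network for $\tau$ periods with mean squared error $\eps$. The modeler may choose the types after seeing the network and the initial beliefs. For small $\eps$ and $\tau\geq e^{1/\eps}$, the worst-case number is $\tau^{\Theta(1/\eps)}$. For small $\eps$ and any $\tau\geq 1/\eps$, the exponent has order $\log\tau\cdot\log(1+1/(\eps\log\tau))$. The lower bound holds in large multi-type random networks with equal expected degrees, and it applies even to a model that is only required not to understate aggregate disagreement by more than $\eps$. The matching upper bound holds for every connected network, whatever its size or density.

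\smallskip
Keywords: networks, learning, homophily, representative agent, consensus time, aggregation of Markov chains

JEL Classification Numbers: C65, D83, D85
\end{abstract}

\section{Introduction}

How finely must a society be divided before the pattern of links between its groups tells us how opinions will evolve? Is a moderate number of well-chosen groups always enough? Does the answer change when homophily makes learning slow?

Golub and Jackson (2008) consider agents who repeatedly average their neighbors' beliefs, as in DeGroot (1974). Their representative agent theorem (their Theorem 3) concerns sufficiently dense random networks in which linking probabilities depend on types. It says that the second eigenvalue, which governs the speed of learning, can be read from a matrix with one row per type. They observe that this reduction is most useful when types are few, and they ask what other global properties can be recovered from such summaries of a network.

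We take up that question for the path of learning, and in particular for the curve of disagreement over time from which consensus times are defined. We give the modeler a large advantage. She sees the whole network and the initial beliefs, and she may group the agents in any way, without regard to their observable traits. She then computes the shares of links between her groups and runs the averaging process with one agent per group. She must be accurate to within $\eps$ for $\tau$ periods.

Our main result constructs a society in which, for small fixed $\eps$ and large $\tau$, she needs $\tau^{c/\eps}$ groups, where $c>0$ is an absolute constant. So no guarantee of the form $f(\eps)\tau^{C}$ is possible, for any function $f$ and any constant $C$. We also show that $\tau^{C/\eps}$ groups suffice in every connected undirected network, for a suitable $C$. The two exponents continue to match up to constants as $\eps$ falls to $1/\tau$. Table \ref{tab:summary} gives the two ends of this range.

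\begin{table}[htbp]\centering
\caption{The worst-case number of types, for small $\eps$.}
\label{tab:summary}
\medskip
\begin{tabular}{ll}\hline
\emph{Task} & \emph{Number of types}\\ \hline
Describe beliefs by their true type averages & at most $\eps^{-O(1/\eps)}$, for all $\tau$\\
Predict from link shares, $\tau\geq e^{1/\eps}$ & $\tau^{\Theta(1/\eps)}$\\
Predict from link shares, $\tau=1/\eps$ & $\exp(\Theta(\log^3\tau))$\\ \hline
\end{tabular}
\end{table}

The first row shows that the difficulty does not come from a great variety of opinions. It comes from the way aggregation speeds up learning. Suppose that agents link to those who are close to them on some numerical trait. A representative agent passes information from one end of her group to the other in a single period, although in the real network this may take a long time. To avoid the distortion, the trait must be cut into narrow grades. In our example there are about $1/\eps$ traits, with different degrees of homophily. Each leaves a separate mark on the disagreement curve, so each must be resolved. The work lies in showing that no grouping, however irregular, can share the cost among the traits.

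Several literatures study related reductions. Sarich, No\'e and Sch\"utte (2010) and Hilder and Sharma (2022) estimate the error caused by a given aggregation of a Markov chain, and Chitiva and Venel (2024) do so for DeGroot learning. Approximation of eigenvectors by vectors with few values is central to Bollob\'as and Nikiforov (2004) and Kwok et al.\ (2013). Drach, Berg, Ordentlich and Shayevitz (2026) use rate-distortion theory to bound the correlation attainable by two functions with few values. Their question is the closest to our entropy inequality, which treats many functions and many time scales together. The nearest analogue of our pair of theorems is the weak regularity lemma of Frieze and Kannan (1999) with the matching lower bound of Conlon and Fox (2012). Those results concern cuts in dense graphs and involve no horizon. For the path of learning, we know of no earlier upper bound that is polynomial in $\tau$ for all networks, and no earlier lower bound whose exponent grows with the accuracy.

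\subsection*{Conceptual Outline}

Section 2 sets up the model and Section 3 states the main results. Section 4 presents the tools behind them. For the lower bound, we show that accurate predictions can be combined into slowly varying functions of an agent's group, one for each trait. An entropy inequality then shows that such functions require many groups. For the upper bound, we find a small space of vectors that determines the path of learning, and we group agents by their approximate coordinates in that space. The proofs are in the appendix.

\section{The Model: Networks and Representative Agents}

Throughout, $c$ and $C$ denote positive absolute constants whose values may change from line to line. Logarithms are natural unless a base is shown.

\subsection{Networks and Updating}

A network on $n$ agents is a symmetric matrix $A$ with entries in $\{0,1\}$, which we take to be connected. Agent $i$ has degree $d_i$ and weight $s_i=d_i/\sum_j d_j$. We use the inner product $\langle f,g\rangle=\sum_i s_if_ig_i$ and its norm. The updating matrix $T_{ij}=A_{ij}/d_i$ is a self-adjoint contraction for this inner product.

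Given initial beliefs $b\in[0,1]^n$, beliefs at date $t$ are $b(t)=T^tb$. Their weighted mean $\bar b$ does not change. \emph{Disagreement} is
$$\Delta(t)=\|b(t)-\bar b\|^2 .$$
As in Golub and Jackson (2008), the consensus time $\CT(\eps;A)$ is the first date at which $\Delta(t)<\eps$ for every $b\in[0,1]^n$.

In a \emph{multi-type random network}, the entries $A_{ij}$ with $i\geq j$ are independent, and agents of types $k$ and $l$ are linked with probability $P_{kl}=P_{lk}$.

\subsection{Classifications}

A \emph{classification} is any partition of the agents into types $N_1,\dots,N_m$. Its representative-agent matrix records the share of each type's links that go to each type:
$$Q_{kl}=\frac{\sum_{i\in N_k,\,j\in N_l}A_{ij}}{\sum_{i\in N_k}d_i}.$$
This is Golub and Jackson's matrix with realized links in place of expected ones. Each representative starts with the weighted average belief of her type and updates according to $Q$. The prediction $\hat b_i(t)$ is the date-$t$ belief of agent $i$'s representative. Predicted disagreement is $\hat\Delta(t)=\|\hat b(t)-\bar b\|^2$.

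Let $E$ be the orthogonal projection onto the vectors that are constant on types. We identify $Q$ with $ETE$, so that $\hat b(t)=Q^tEb$. Predicted beliefs also have mean $\bar b$, and hence
\begin{equation}\label{eq:norms}
\Delta(t)-\hat\Delta(t)=\|b(t)\|^2-\|\hat b(t)\|^2 .
\end{equation}
We write $L=I-T^2$ and $\hat L=I-Q^2$. If $g$ is constant on types, then $\|Qg\|\leq\|Tg\|$, which says that
\begin{equation}\label{eq:energy}
\langle g,Lg\rangle\leq\langle g,\hat Lg\rangle .
\end{equation}

\subsection{Standards of Accuracy}

Fix an integer horizon $\tau$ and a tolerance $\eps$. We consider three requirements, each imposed at all dates $0\leq t\leq\tau$:
\begin{itemize}
\item[(B)] beliefs are predicted: $\|b(t)-\hat b(t)\|^2\leq\eps$;
\item[(D)] disagreement is predicted: $|\Delta(t)-\hat\Delta(t)|\leq\eps$;
\item[(D$'$)] disagreement is not understated: $\hat\Delta(t)\geq\Delta(t)-\eps$.
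\end{itemize}

\section{The Number of Types}

The results are expressed through the exponent
$$\kappa=\kappa(\eps,\tau)=\log\tau\cdot\log\Big(1+\frac1{\eps\log\tau}\Big).$$
It satisfies
\begin{equation}\label{eq:kappa}
(\log2)\min\{\log\tau,\,1/\eps\}\leq\kappa\leq1/\eps .
\end{equation}
Thus $\kappa$ has order $1/\eps$ when $\tau\geq e^{1/\eps}$. It has order $\log^2\tau$ when $\eps=1/\tau$.

\subsection{A Society That Needs Many Types}

\begin{theorem}\label{thm:lower}
There are absolute constants $c,\eps_0>0$ with the following property. For every $\eps$ and $\tau$ with $1/\tau\leq\eps\leq\eps_0$, there are a symmetric stochastic matrix $Q^*$ of some size $m^*$ and an initial belief in $\{0,1\}$ for each of $m^*$ types such that the following holds.

Form the multi-type random network with $m^*$ equal-sized types and $P=(dm^*/n)Q^*$, so that every agent has expected degree $d$. Let $n\to\infty$ with $d/\log n\to\infty$ and $d\leq n/m^*$. Then, with probability tending to one:
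\begin{itemize}
\item[(i)] the network is connected and $\CT(\eps/8;A)\leq\tau$;
\item[(ii)] every classification satisfying (B) or (D$'$) has at least $\tau^{c\kappa}$ types.
\end{itemize}
\end{theorem}

The classifications in (ii) may depend on the realized links and may cut across the types that generated the network.

\subsection{No Society Needs Many More}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that, whenever $1/\tau\leq\eps\leq1/2$, every connected network and every $b\in[0,1]^n$ admit a classification with at most $\tau^{C\kappa}$ types that satisfies both (B) and (D).
\end{theorem}

Once a society is near consensus, little remains to be predicted. The horizon can therefore be replaced by the consensus time.

\begin{corollary}\label{cor:alldates}
Let $8/\tau\leq\eps\leq\eps_0$. Among connected networks with $\CT(\eps/8;A)\leq\tau$ and initial beliefs in $[0,1]^n$, the worst-case number of types needed for (B) to hold at all dates $t\geq0$ is $\tau^{\Theta(\kappa)}$. The same is true for (D).
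\end{corollary}

\subsection{Discussion}

Requirement (B) concerns every agent's belief, while (D) concerns one number per date. The theorems show that their worst-case exponents have the same order. Merely describing beliefs is much cheaper than either.

\begin{proposition}\label{prop:describe}
For every connected network, $b\in[0,1]^n$ and $0<\eps<1$, some classification with at most $(1+2/\sqrt\eps)^{2+8/\eps}$ types has $\|b(t)-Eb(t)\|^2\leq\eps$ for all $t\geq0$.
\end{proposition}

So even the society of Theorem \ref{thm:lower} can be divided into a number of groups, bounded in terms of $\eps$ alone, whose members nearly agree at every date in the mean-square sense. When $\tau$ is large, the link shares between those groups give the wrong account of how their opinions move.

\section{Relating Types, Time Scales, and Information}

\subsection{A Society with Many Traits}

We first work with a continuum of agents. An agent is a point $X=(X_1,\dots,X_K)$ of $\R^K$, and the population has the standard Gaussian distribution. Fix rates $x_1,\dots,x_K\in(0,1)$ and put $\rho_k=\sqrt{1-x_k}$. A random neighbor of $X$ has traits $\rho_kX_k+\sqrt{x_k}\,\zeta_k$, where the $\zeta_k$ are independent standard normals. A small $x_k$ thus means strong homophily on trait $k$.

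Let $U$ be the operator on $L^2$ that averages over neighbors. It is self-adjoint and compact. Its eigenfunctions are the products of Hermite polynomials, with eigenvalues $\prod_k\rho_k^{n_k}$ for integers $n_k\geq 0$. Initial beliefs are
$$b(X)=\mathbf 1\{X_1+\dots+X_K>0\}.$$
We call this a \emph{Gaussian society}. A classification is now a finite measurable partition of $\R^K$, and the definitions of Section 2 apply with $U$ in place of $T$. Note that
\begin{equation}\label{eq:traits}
LX_k=x_kX_k\qquad\text{and}\qquad\langle b,X_k\rangle=(2\pi K)^{-1/2}.
\end{equation}

\subsection{Slowly Varying Scores Require Many Types}

The key step concerns functions of an agent's type that are correlated with her traits and change little across links.

\begin{proposition}\label{prop:entropy}
In a Gaussian society, let $g_1,\dots,g_K$ be nonconstant functions that are constant on each type of a classification with $m$ types. Then
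$$\log m\ \geq\ \frac1{16}\Big\lfloor\log_2\frac1{\max_kx_k}\Big\rfloor\ \sum_{k=1}^K\frac{x_k\langle g_k,X_k\rangle^2}{\langle g_k,Lg_k\rangle}.$$
\end{proposition}

The $k$th summand would equal one for $g_k=X_k$. The proof follows a random walk away from an agent and asks how much its position reveals about her type. Each doubling of the length of the walk must destroy an amount of information proportional to the sum, and only $\log m$ is available.

\subsection{Extracting Scores from Accurate Predictions}

Both standards of accuracy imply that discounted averages of beliefs are well predicted.

\begin{lemma}\label{lem:resolvent}
Let $\tau$ exceed a suitable absolute constant and let $1/\tau\leq\eps\leq1/4$. If a classification satisfies (B) or (D$'$) with tolerance $2\eps$, then for $0\leq u\leq\sqrt\tau$,
$$\|(I+uL)^{-1}b-(I+u\hat L)^{-1}Eb\|\leq2\sqrt\eps .$$
\end{lemma}

We combine these averages to isolate one time scale at a time. The filter is built from the classical Chebyshev--Markov rational functions (see Borwein and Erd\'elyi, 1995).

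\begin{lemma}\label{lem:filter}
There is an absolute constant $C_1>1$ such that for every odd $p\geq1$ there are $y_0\in[1,2]$ and a rational function $\Psi$ with these properties:
\begin{itemize}
\item[(a)] each of $\Psi(y)$ and $y\Psi(y)$ is a finite sum $\sum_j\alpha_j/(1+y/\sigma_j)$ with $\sigma_j\geq1$ and $\sum_j|\alpha_j|\leq C_1^p$;
\item[(b)] $|\Psi(y_0)|\geq1/100$;
\item[(c)] if $y\geq0$ and $y^{(k)}=ye^{k/p}$, then $\sum_{k\in\mathbb Z}\big(1+(y^{(k)})^2\big)\Psi(y^{(k)})^2\leq C_1$.
\end{itemize}
\end{lemma}

A larger $p$ separates more traits but magnifies prediction errors. Balancing these effects produces the exponent $\kappa$.

\begin{proposition}\label{prop:gaussian}
There are absolute constants $c,\eps_0>0$ such that, whenever $1/\tau\leq\eps\leq\eps_0$, some Gaussian society with all $x_k\geq\tau^{-1/2}$ has the following property. Every classification satisfying (B) or (D$'$) with tolerance $2\eps$ has at least $\tau^{c\kappa}$ types.
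\end{proposition}

Theorem \ref{thm:lower} follows by approximating this society with a random network.

\subsection{A Small Subspace That Determines Learning}

For the upper bound we first allow projections that do not come from classifications.

\begin{proposition}\label{prop:subspace}
Let $T$ be a self-adjoint contraction on a finite-dimensional real inner product space, let $\|b\|\leq1$, and let $1/\tau\leq\eps\leq1/2$. There is a subspace $W$ containing $b$, of dimension at most $C\kappa$, with the following property. If $E$ is any orthogonal projection whose range contains $W$, and $Q=ETE$, then for $0\leq t\leq\tau$,
$$\|T^tb-Q^tb\|\leq\sqrt\eps/2\qquad\text{and}\qquad\big|\|T^tb\|^2-\|Q^tb\|^2\big|\leq\eps/2 .$$
\end{proposition}

The proof matches positive and negative powers of $L$, as in the extended Krylov method of Druskin and Knizhnerman (1998). Rational Krylov methods that treat all time scales alike lead to dimensions of order $\log\tau\cdot\log(1/\eps)$; see Druskin, Knizhnerman and Zaslavsky (2009). We allocate dimensions according to how much disagreement is present at each time scale. This keeps the dimension bounded as $\tau$ grows with $\eps$ fixed. Theorem \ref{thm:upper} then follows by rounding a basis of $W$ to a geometric grid, a device used by Bollob\'as and Nikiforov (2004). A preliminary step prevents the size of the grid from depending on $n$.

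\section{Concluding Remarks}

For fixed accuracy, every connected undirected society has a representative-agent model of a given learning path whose size is polynomial in the horizon. In the worst case the degree of the polynomial is proportional to $1/\eps$. Homophily of different strengths on many traits is enough to produce that case.

This is consistent with Golub and Jackson's theorem, which takes the types as given and concerns the second eigenvalue. Our lower bound concerns the whole path, and it concerns predictions made from link shares rather than from a matrix fitted to observed beliefs. Our upper bound uses knowledge of the network and of the initial beliefs. We have not determined the best constant in the exponent. The proofs also rely on the symmetry of links, so directed networks remain open.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

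Bollob\'as, B. and V. Nikiforov (2004), ``Graphs and Hermitian Matrices: Discrepancy and Singular Values,'' arXiv:math/0404559.

Borwein, P. and T. Erd\'elyi (1995), \emph{Polynomials and Polynomial Inequalities}, Springer.

Chitiva, J. and X. Venel (2024), ``Continuous Social Networks,'' arXiv:2407.11710.

Conlon, D. and J. Fox (2012), ``Bounds for Graph Regularity and Removal Lemmas,'' \emph{Geometric and Functional Analysis}, 22.

DeGroot, M. H. (1974), ``Reaching a Consensus,'' \emph{Journal of the American Statistical Association}, 69.

Drach, D., T. Berg, O. Ordentlich and O. Shayevitz (2026), ``Maximal Correlation under Cardinality Constraints,'' arXiv:2608.16397.

Druskin, V. and L. Knizhnerman (1998), ``Extended Krylov Subspaces: Approximation of the Matrix Square Root and Related Functions,'' \emph{SIAM Journal on Matrix Analysis and Applications}, 19.

Druskin, V., L. Knizhnerman and M. Zaslavsky (2009), ``Solution of Large Scale Evolutionary Problems Using Rational Krylov Subspaces with Optimized Shifts,'' \emph{SIAM Journal on Scientific Computing}, 31.

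Frieze, A. and R. Kannan (1999), ``Quick Approximation to Matrices and Applications,'' \emph{Combinatorica}, 19.

Golub, B. and M. O. Jackson (2008), ``How Homophily Affects Learning and Diffusion in Networks,'' arXiv:0811.4013, expanded version of February 2009.

Guo, D., S. Shamai and S. Verd\'u (2005), ``Mutual Information and Minimum Mean-Square Error in Gaussian Channels,'' \emph{IEEE Transactions on Information Theory}, 51.

Hilder, B. and U. Sharma (2022), ``Quantitative Coarse-Graining of Markov Chains,'' arXiv:2201.10256.

Impagliazzo, R., C. Moore and A. Russell (2014), ``An Entropic Proof of Chang's Inequality,'' \emph{SIAM Journal on Discrete Mathematics}, 28.

Kwok, T. C., L. C. Lau, Y. T. Lee, S. Oveis Gharan and L. Trevisan (2013), ``Improved Cheeger's Inequality: Analysis of Spectral Partitioning Algorithms through Higher Order Spectral Gap,'' arXiv:1301.5584.

Oliveira, R. I. (2009), ``Concentration of the Adjacency Matrix and of the Laplacian in Random Graphs with Independent Edges,'' arXiv:0911.0600.

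Sarich, M., F. No\'e and C. Sch\"utte (2010), ``On the Approximation Quality of Markov State Models,'' \emph{Multiscale Modeling and Simulation}, 8.

\endgroup

\section{Appendix: Proofs}

\subsection{Proofs for the Lower Bound}

\subsubsection{The Entropy Inequality}

Bounding linear correlations by entropy is the idea of Impagliazzo, Moore and Russell (2014). Accumulating information over levels of Gaussian noise is in the spirit of Guo, Shamai and Verd\'u (2005). We write $\Ent$ for Shannon entropy.

\begin{proof}[Proof of Proposition \ref{prop:entropy}]
Let $Y(0),Y(1),\dots$ be the stationary Markov chain with transition operator $U$. It is Gaussian and reversible. Let $Z$ be the type of $Y(0)$, and write $g_k$ for $g_k(Y(0))$, which is a function of $Z$.

Fix an integer $r\geq1$ with $r\max_kx_k\leq1/2$, and define
$$\xi_k=\frac{Y_k(r)-\rho_k^rY_k(2r)}{\sqrt{1-\rho_k^{2r}}},\qquad\mu_k=\Ex[\xi_k\mid Z,Y(2r)].$$
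The vector $\xi$ is standard Gaussian and independent of $Y(2r)$.

A distribution on $\R^K$ with mean $\mu$ has relative entropy at least $|\mu|^2/2$ with respect to the standard Gaussian. This follows from the variational formula for relative entropy with test function $z\mapsto\mu\cdot z$. Apply this to the law of $\xi$ given $(Z,Y(2r))$ and take expectations. The expected relative entropy is the mutual information of $Z$ and $\xi$ given $Y(2r)$. The pair $(\xi,Y(2r))$ carries the same information as $(Y(r),Y(2r))$, so the Markov property gives
\begin{equation}\label{eq:info}
\tfrac12\sum_k\Ex\mu_k^2\leq\Ent(Z\mid Y(2r))-\Ent(Z\mid Y(r)).
\end{equation}

We now bound $\Ex\mu_k^2$ from below. Since $\Ex[g_kY_k(t)]=\rho_k^t\langle g_k,X_k\rangle$,
$$(\Ex[g_k\xi_k])^2=\rho_k^{2r}(1-\rho_k^{2r})\langle g_k,X_k\rangle^2\geq\frac{rx_k}4\langle g_k,X_k\rangle^2 .$$
Here we used $\rho_k^{2r}=(1-x_k)^r\geq1/2$ and $1-(1-x_k)^r\geq rx_k(1-x_k)^{r-1}\geq rx_k/2$.

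Put $h_k=g_k-\Ex[g_k\mid Y(2r)]$, a function of $(Z,Y(2r))$. By independence of $\xi$ and $Y(2r)$, we have $\Ex[g_k\xi_k]=\Ex[h_k\xi_k]=\Ex[h_k\mu_k]$. By reversibility,
$$\Ex h_k^2=\langle g_k,(I-U^{4r})g_k\rangle\leq2r\langle g_k,Lg_k\rangle .$$
The Cauchy--Schwarz inequality therefore gives
$$\Ex\mu_k^2\geq\frac{x_k\langle g_k,X_k\rangle^2}{8\langle g_k,Lg_k\rangle}.$$
Insert this in (\ref{eq:info}) and sum over $r=2^i$ for $0\leq i<\lfloor\log_2(1/\max_kx_k)\rfloor$. The right side telescopes to at most $\Ent(Z)\leq\log m$.
\end{proof}

\subsubsection{Discounted Averages and Filters}

\begin{proof}[Proof of Lemma \ref{lem:resolvent}]
Put $f=(I+uL)^{-1}b$ and $v=(I+u\hat L)^{-1}Eb$. The weights $w_t=u^t/(1+u)^{t+1}$ sum to one, and expanding the inverses gives
$$f=\sum_{t\geq0}w_t\,b(2t),\qquad v=\sum_{t\geq0}w_t\,\hat b(2t).$$
For large $\tau$,
$$\sum_{t>\tau/2}w_t\leq\exp\Big(-\frac{\tau}{2+2\sqrt\tau}\Big)\leq\frac1\tau\leq\eps .$$
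All actual and predicted beliefs lie in $[0,1]$. Under (B), it follows that $\|f-v\|\leq\sqrt{2\eps}+\eps\leq2\sqrt\eps$.

Now assume (D$'$). Since $v$ is constant on types, (\ref{eq:energy}) gives $\langle v,(I+uL)v\rangle\leq\langle v,(I+u\hat L)v\rangle=\langle b,v\rangle$. Hence
\begin{align*}
\|f-v\|^2&\leq\langle f-v,(I+uL)(f-v)\rangle\leq\langle b,f\rangle-\langle b,v\rangle\\
&=\sum_{t\geq0}w_t\big(\|b(t)\|^2-\|\hat b(t)\|^2\big)\leq3\eps,
\end{align*}
where the last step uses (\ref{eq:norms}).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:filter}]
For $1\leq j\leq p$ let $\sigma_j=1+j/p$, and put $\phi(y)=2\sum_j\arctan\sqrt{y/\sigma_j}$. Then $\cos\phi(y)=h(y)/\prod_j(y+\sigma_j)$, where
$$h(y)=\tfrac12\prod_j(\sqrt{\sigma_j}+\mathrm i\sqrt y)^2+\tfrac12\prod_j(\sqrt{\sigma_j}-\mathrm i\sqrt y)^2 .$$
This expression is even in $\sqrt y$, so $h$ is a polynomial of degree $p$. Since $\phi(1)\leq p\pi/2\leq\phi(2)$, there is $y_0\in[1,2]$ with $\phi(y_0)=p\pi/2$. As $p$ is odd, $h(y_0)=0$. Define
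$$\Psi(y)=\frac{y\cos\phi(y)}{p\,(y-y_0)(y+3)(y+4)},$$
with the singularity at $y_0$ removed.

(a) Both $\Psi(y)$ and $y\Psi(y)$ vanish at infinity. Their poles are simple and lie among $-\sigma_1,\dots,-\sigma_p,-3,-4$. At these points $|h|\leq(\sqrt2+2)^{2p}\leq12^p$. Also
$$\prod_{j\neq l}|\sigma_j-\sigma_l|=\frac{(l-1)!\,(p-l)!}{p^{p-1}}\geq\frac{p!}{2^{p-1}p^p}\geq(2e)^{-p},$$
and every other factor in the denominator of a residue has modulus at least one. So each of the at most $p+2$ residues has modulus at most $16(24e)^p$. The partial fraction expansion gives (a).

(b) We have $y\phi'(y)=\sum_j\sqrt{\sigma_jy}/(\sigma_j+y)$. This is at most $p/2$ for all $y>0$, and at least $p\sqrt2/3$ on $[1,2]$. Thus
$$|\Psi(y_0)|=\frac{y_0\phi'(y_0)}{p(y_0+3)(y_0+4)}\geq\frac{\sqrt2}{90}\geq\frac1{100}.$$

(c) The case $y=0$ is trivial, since $\Psi(0)=0$. For $z\in[1/2,4]$ we have $\phi'(z)\leq p$, so $|\cos\phi(z)|\leq\min\{1,p|z-y_0|\}$ and
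$$(1+z^2)\Psi(z)^2\leq C\min\{1,(p|z-y_0|)^{-2}\}.$$
The points $y^{(k)}$ in this interval are at least $1/(2p)$ apart, so they contribute at most $C$. Outside the interval, $(1+z^2)\Psi(z)^2\leq Cp^{-2}\min\{z^2,z^{-2}\}$. Those points contribute at most $Cp^{-2}/(1-e^{-2/p})\leq C$.
\end{proof}

\subsubsection{The Gaussian Society}

\begin{proof}[Proof of Proposition \ref{prop:gaussian}]
\emph{Step 1: the parameters.} Choose an absolute constant $c_1>0$ with $8c_1\log C_1\leq1/2$ and $4c_1C_1^4\leq10^{-6}$. Let $K=\lfloor c_1\kappa\rfloor$. If $\eps_0$ is small enough, then $\tau\geq1/\eps_0$ is large, and (\ref{eq:kappa}) gives $K\geq c_1\kappa/2\geq1$.

Let $p$ be the least odd integer that is at least $4K/\log\tau$. Take $\Psi$ and $y_0$ from Lemma \ref{lem:filter}. For $1\leq k\leq K$ put
$$t_k=\tau^{1/4}e^{k/p},\qquad x_k=y_0/t_k .$$
Then $t_k\leq\sqrt\tau$ and $\tau^{-1/2}\leq x_k\leq2\tau^{-1/4}$.

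Write $w=1/(\eps\log\tau)$. We have $K\eps\leq c_1\log(1+w)/w$ and $p\leq2+4c_1\log(1+w)$. The latter gives $C_1^{2p}\leq C_1^4\sqrt{1+w}$. Since $\log(1+w)\leq w/\sqrt{1+w}$, it follows that $K\eps\,C_1^{2p}\leq c_1C_1^4$. Therefore
\begin{equation}\label{eq:delta}
\delta:=2C_1^p\sqrt\eps\leq\frac1{1000\sqrt K}.
\end{equation}

\emph{Step 2: the scores.} Take a classification with $m$ types that satisfies (B) or (D$'$) with tolerance $2\eps$. Define
$$f_k=\Psi(t_kL)b,\qquad g_k=\Psi(t_k\hat L)Eb .$$
Each $g_k$ is constant on types. Lemma \ref{lem:filter}(a) and Lemma \ref{lem:resolvent}, applied with $u=t_k/\sigma_j$, give
$$\|g_k-f_k\|\leq\delta,\qquad\|t_k\hat Lg_k-t_kLf_k\|\leq\delta .$$
By (\ref{eq:traits}), $\langle f_k,X_k\rangle=\Psi(y_0)(2\pi K)^{-1/2}$. With Lemma \ref{lem:filter}(b) and (\ref{eq:delta}), this yields
$$|\langle g_k,X_k\rangle|\geq\frac1{500\sqrt K}.$$
In particular $g_k$ is nonconstant.

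By the spectral theorem and Lemma \ref{lem:filter}(c), $\sum_k(\|f_k\|^2+\|t_kLf_k\|^2)\leq C_1\|b\|^2\leq C_1$. Using (\ref{eq:energy}),
$$\sum_kt_k\langle g_k,Lg_k\rangle\leq\tfrac12\sum_k\big(\|g_k\|^2+\|t_k\hat Lg_k\|^2\big)\leq C_1+2K\delta^2\leq C_1+1 .$$

\emph{Step 3: counting types.} Since $x_k\geq1/t_k$, the Cauchy--Schwarz inequality gives
$$\sum_k\frac{x_k\langle g_k,X_k\rangle^2}{\langle g_k,Lg_k\rangle}\geq\frac1{500^2K}\sum_k\frac1{t_k\langle g_k,Lg_k\rangle}\geq\frac K{500^2(C_1+1)} .$$
As $\max_kx_k\leq2\tau^{-1/4}$, Proposition \ref{prop:entropy} gives $\log m\geq cK\log\tau$. Since $K\geq c_1\kappa/2$, this is the claim.
\end{proof}

\subsubsection{From the Continuum to a Random Network}

We use the following consequence of Oliveira (2009). If links are independent and the largest expected degree $d$ satisfies $d/\log n\to\infty$, then the Euclidean operator norm of $A-\Ex A$ is $O(\sqrt{d\log n})$ with probability tending to one.

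\begin{proof}[Proof of Theorem \ref{thm:lower}]
Take the Gaussian society of Proposition \ref{prop:gaussian}. Cut each axis into $q$ intervals of equal Gaussian measure, where $q$ is a power of two. This gives $m^*=q^K$ boxes $B_1,\dots,B_{m^*}$. Let $\Pi$ be the orthogonal projection onto the functions that are constant on boxes.

As $q\to\infty$, $\Pi$ converges strongly to the identity. Since $U$ is compact, $\|U-\Pi U\Pi\|\to0$. The function $b^*=\mathbf 1\{\Pi b>1/2\}$ satisfies $\|b^*-b\|\leq2\|\Pi b-b\|\to0$. Fix $q$ so that $\|U-\Pi U\Pi\|$ and $\|b^*-b\|$ are both at most $\eps/(100\tau)$. The boxes are the types, $b^*$ gives their initial beliefs, and
$$Q^*_{kl}=m^*\langle\mathbf 1_{B_k},U\mathbf 1_{B_l}\rangle .$$
This matrix is symmetric and stochastic.

Divide each box into $n/m^*$ sets of measure $1/n$, one for each agent of that type. This identifies $\R^n$, with uniform weights, with a subspace of $L^2$. On that subspace $\Ex A/d$ acts as $\Pi U\Pi$. By Chernoff's bound and Oliveira's theorem, with probability tending to one,
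$$\max_i|d_i/d-1|=o(1)\qquad\text{and}\qquad\|A/d-\Pi U\Pi\|=o(1)$$
on the subspace. We work on this event. Then also $\|T-\Pi U\Pi\|=o(1)$, and the degree-weighted and uniform norms agree up to a factor $1+o(1)$.

(i) The matrix $T$ is similar to the symmetric matrix $(A_{ij}/\sqrt{d_id_j})$, which is within $o(1)$ of $\Pi U\Pi$. Apart from a simple eigenvalue one, the eigenvalues of $\Pi U\Pi$ lie in $[0,\max_k\rho_k]$. By Weyl's inequality, all eigenvalues $\lambda$ of $T$ but one satisfy $\lambda^2\leq1-\tau^{-1/2}/2$ for large $n$. So the network is connected. For all initial beliefs, $\Delta(\tau)\leq e^{-\sqrt\tau/2}<1/(8\tau)\leq\eps/8$, provided $\eps_0$ is small.

(ii) A classification of the agents defines a partition of $\R^K$ with the same number of types. Let $E$ be its projection in $L^2$, and let $E_s$ be the degree-weighted projection used in the network. With $\omega_i=d_i/d$ we have $E_sf=E(\omega f)/E\omega$. Thus $\|E_s-E\|=o(1)$ on the subspace, uniformly over all classifications.

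Replacing one factor at a time, we find for all $t\leq\tau$ and all classifications that
$$\|T^tb^*-U^tb\|\qquad\text{and}\qquad\|(E_sT)^tE_sb^*-(EU)^tEb\|$$
are at most $(\tau+1)\eps/(100\tau)+o(1)\leq\eps/40$. All four functions take values in $[0,1]$. Hence $\|b(t)-\hat b(t)\|^2$ and $\|b(t)\|^2-\|\hat b(t)\|^2$ each differ by at most $\eps/10+o(1)$ between the network and the Gaussian society.

So, for large $n$, a classification satisfying (B) or (D$'$) in the network satisfies the same requirement with tolerance $2\eps$ in the Gaussian society. Proposition \ref{prop:gaussian} completes the proof.
\end{proof}

\subsection{Proofs for the Upper Bound}

\subsubsection{The Subspace}

\begin{proof}[Proof of Proposition \ref{prop:subspace}]
\emph{Step 1: bands.} Put $\theta=\eps/10^5$ and $J=\lceil\log_2\tau\rceil$. The spectrum of $L=I-T^2$ lies in $[0,1]$. For an interval $G$, let $b_G$ be the component of $b$ in the eigenspaces of $L$ with eigenvalues in $G$. Call $\|b_G\|^2$ the mass of $G$.

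Start with the intervals $(2^{-i-1},2^{-i}]$ for $0\leq i<J$. Repeatedly merge two adjacent intervals whose combined mass is at most $\theta$, until this is no longer possible. The resulting intervals, together with the \emph{bottom} interval $[0,2^{-J}]$, are the \emph{bands}. Their number $\nu$ is at most $\min\{J+1,\,2/\theta+2\}$. A band of mass greater than $\theta$ is either the bottom band or one of the original intervals.

For each band, let $j_G$ be the least positive integer with $2^{-j_G}\|b_G\|\leq\sqrt\theta$. Put $l_G=0$ for the bottom band and $l_G=j_G$ for the others. Let $z_G=L^{-l_G}b_G$, where the inverse is taken on the eigenspaces belonging to $G$. Define
$$W=\operatorname{span}\{T^iz_G:\ G\text{ a band},\ 0\leq i\leq202j_G\}.$$
Then $b\in W$. Since $j_G\leq1+\log_2(1+\|b_G\|^2/\theta)$ and the masses sum to at most one, concavity gives
$$\dim W\leq203\sum_Gj_G\leq203\Big(\nu+\nu\log_2\Big(1+\frac1{\nu\theta}\Big)\Big)\leq C\kappa .$$
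In the last step, the first term is bounded by (\ref{eq:kappa}). The second is increasing in $\nu$, and $\nu\leq C\log\tau$.

\emph{Step 2: matching powers.} Let the range of $E$ contain $W$, and let $\hat L=I-Q^2$. By induction, $Q^iz_G=T^iz_G$ for $i\leq202j_G$. Call an integer $a$ \emph{allowed} for $G$ if $-l_G\leq a\leq100j_G$. For allowed $a$, the vector
$$b_G^{(a)}=M^{l_G+a}z_G$$
is the same for $M=L$ and $M=\hat L$. It equals $L^ab_G$.

There is no error at dates $0$ and $1$. Fix $1\leq t\leq\tau$. For $a\geq1$, let $F_a(x)$ be the Taylor polynomial of $(1-x)^t$ at zero of order $a-1$. For $a\leq0$, let $F_a=0$. In both cases
$$R_a(x)=x^{-a}\big((1-x)^t-F_a(x)\big)$$
is a polynomial. On $[0,1]$ it satisfies $|R_a|\leq\gamma_at^a$, where $\gamma_a=1/a!$ for $a\geq0$ and $\gamma_a=|a|!$ for $a\leq0$. For $a\geq1$ this is Taylor's theorem, and for $a\leq0$ it follows from $y^je^{-y}\leq j!$. Bounding binomial coefficients by powers of two gives
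\begin{equation}\label{eq:gamma}
\gamma_{a+a'}\leq2^{|a|+|a'|}\gamma_a\gamma_{a'}\qquad\text{for all integers }a,a'.
\end{equation}
Define
$$e_G=\min_{a\text{ allowed for }G}2^{|a|}\gamma_at^a\|L^ab_G\| .$$

For either choice of $M$ and any allowed $a$,
$$(I-M)^tb_G=F_a(M)b_G+R_a(M)b_G^{(a)} .$$
Moreover $F_a(L)b_G=F_a(\hat L)b_G$ and $TF_a(L)b_G=QF_a(\hat L)b_G$. Indeed, each side is the same polynomial, of degree at most $202j_G$, in $T$ or $Q$ applied to $z_G$. Both choices of $M$ have spectrum in $[0,1]$, so summing over bands gives
\begin{equation}\label{eq:vector}
\|T^ib-Q^ib\|\leq2\sum_Ge_G\qquad\text{for }i=2t\text{ and }i=2t+1 .
\end{equation}

Next let $a$ and $a'$ be allowed for bands $G$ and $G'$. Writing each vector in terms of $z_G$ or $z_{G'}$ shows that
$$\langle b_G,(I-M)^tb_{G'}\rangle=\langle b_G,F_{a+a'}(M)b_{G'}\rangle+\langle b_G^{(a)},R_{a+a'}(M)b_{G'}^{(a')}\rangle .$$
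The first term on the right is a combination of the numbers $\langle b_G,M^ib_{G'}\rangle$ with $0\leq i<a+a'$. Each such $i$ is a sum of nonnegative integers allowed for $G$ and $G'$ respectively, so this term is the same for both choices of $M$. Summing over pairs of bands and using (\ref{eq:gamma}),
\begin{equation}\label{eq:scalar}
\big|\|T^tb\|^2-\|Q^tb\|^2\big|\leq2\Big(\sum_Ge_G\Big)^2 .
\end{equation}

\emph{Step 3: summing the errors.} We claim that a band with endpoints $\alpha<\beta$ has
\begin{equation}\label{eq:band}
e_G\leq8\sqrt\theta\,\min\{1,\ t\beta,\ 1/(t\alpha)\},
\end{equation}
where $1/0=\infty$. For a band other than the bottom one with mass at most $\theta$, take $a=0$, $1$ or $-1$. For the remaining bands put $y=t\beta$ and $j=j_G$.

Suppose $y\geq8j$. Then $G$ is not the bottom band, where $y\leq1$, and so $\alpha=\beta/2$. The choice $a=-j$ gives
$$e_G\leq\|b_G\|\prod_{i=1}^j\frac{4i}y\leq\frac8y\,2^{-j}\|b_G\|\leq\frac{8\sqrt\theta}y .$$
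Suppose instead $y<8j$. The choice $a=100j$ and the bound $a!\geq(a/e)^a$ give
$$e_G\leq\Big(\frac y{16j}\Big)^{100j}\|b_G\|\leq\frac y{8j}\,2^{-100j}\|b_G\|\leq\sqrt\theta\,\min\{y,1/y\}.$$
This proves (\ref{eq:band}).

The positive endpoints of the bands are powers of two. So the minima in (\ref{eq:band}) sum to at most $2$ over bands with $\beta\leq1/t$, and to at most $2$ over bands with $\alpha\geq1/t$. There is at most one other band. Hence $\sum_Ge_G\leq40\sqrt\theta$. The bounds in (\ref{eq:vector}) and (\ref{eq:scalar}) are then at most $80\sqrt\theta\leq\sqrt\eps/2$ and $3200\,\theta\leq\eps/2$.
\end{proof}

\subsubsection{From the Subspace to a Classification}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We may assume $b\neq0$. Put $\eta=\eps/(100\tau)$.

\emph{Step 1: a preliminary grouping.} Group the agents by the integers $\lfloor b_i(t)/\eta\rfloor$ for $0\leq t\leq\tau$. There are at most $m_0=(2/\eta)^{\tau+1}$ groups. Merge every group of weight less than $\eta^2/m_0$ into the heaviest group. The agents who are moved have total weight at most $\eta^2$. So the projection $E_0$ of the resulting grouping satisfies $\|(I-E_0)b(t)\|\leq2\eta$ for $t\leq\tau$.

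Let $T_0=E_0TE_0$ and $b^0(t)=T_0^tE_0b$. The identity
$$b(t+1)-b^0(t+1)=(I-E_0)b(t+1)+E_0T\big(b(t)-b^0(t)\big)$$
gives $\|b(t)-b^0(t)\|\leq2\eta(t+1)\leq4\eta\tau$ for $t\leq\tau$.

From now on we work in the range of $E_0$. Every unit vector there has entries of modulus at most $\sqrt{m_0}/\eta$. If $E$ is the projection of a coarser classification, then $ET_0E=ETE$ and $EE_0b=Eb$.

\emph{Step 2: rounding.} Apply Proposition \ref{prop:subspace} to $T_0$ and $E_0b$. Let $\varphi_1,\dots,\varphi_r$ be an orthonormal basis of $W$, where $r\leq C\kappa\leq C\tau$. Put $\eta'=\eta/\sqrt r$. In each $\varphi_k$, replace entries of modulus less than $\eta'$ by zero. Round the other entries toward zero to the grid $\{\pm\eta'(1+\eta')^i:i=0,1,\dots\}$.

This changes $\varphi_k$ by at most $2\eta'$ in norm. The number of values of the rounded vector is at most
$$3+\frac{2\log\big(\sqrt{m_0}/(\eta\eta')\big)}{\log(1+\eta')}\leq\tau^C,$$
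because $\eps\geq1/\tau$ and $\tau\geq2$. Give two agents the same type if all $r$ rounded vectors agree on them. This classification has at most $\tau^{C\kappa}$ types. By the Cauchy--Schwarz inequality, its projection $E$ satisfies
\begin{equation}\label{eq:near}
\|(I-E)w\|\leq2\eta\|w\|\qquad\text{for all }w\in W .
\end{equation}

\emph{Step 3: accuracy.} Let $V$ be the range of $E$. It has the orthogonal decomposition $V=EW\oplus(V\cap W^\perp)$. Let $E'$ be the orthogonal projection onto $W\oplus(V\cap W^\perp)$. Writing $\Pi_1$ and $\Pi_2$ for the projections onto $EW$ and $W$,
$$E-E'=\Pi_1-\Pi_2=\Pi_1(I-\Pi_2)-(I-\Pi_1)\Pi_2 .$$
By (\ref{eq:near}), each unit vector of $W$ is within $2\eta$ of $EW$, and each unit vector of $EW$ is within $4\eta$ of $W$. Hence $\|E-E'\|\leq6\eta$. So for $t\leq\tau$ the prediction $\hat b(t)=(ET_0)^tEE_0b$ is within $6\eta(t+1)\leq12\eta\tau$ of $(E'T_0)^tE'E_0b$.

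Proposition \ref{prop:subspace} compares the last vector with $b^0(t)$. Adding the errors,
$$\|b(t)-\hat b(t)\|\leq16\eta\tau+\sqrt\eps/2\leq\sqrt\eps .$$
All the vectors involved have norm at most one, so also
$$\big|\|b(t)\|^2-\|\hat b(t)\|^2\big|\leq32\eta\tau+\eps/2\leq\eps .$$
In view of (\ref{eq:norms}), these are (B) and (D).
\end{proof}

\subsection{The Remaining Proofs}

\begin{proof}[Proof of Corollary \ref{cor:alldates}]
The lower bound is Theorem \ref{thm:lower}. For the upper bound, apply Theorem \ref{thm:upper} with tolerance $\eps/8$, and note that $\kappa(\eps/8,\tau)\leq8\kappa(\eps,\tau)$. This covers dates $t\leq\tau$. Both $\Delta$ and $\hat\Delta$ are nonincreasing, so for $t\geq\tau$ we have $\Delta(t)\leq\eps/8$ and $\hat\Delta(t)\leq\eps/4$. This gives (D), and also $\|b(t)-\hat b(t)\|^2\leq2\Delta(t)+2\hat\Delta(t)\leq\eps$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:describe}]
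If $t<t'$ have the same parity, then $T^{t'-t}$ has spectrum in $[0,1]$. Since $(1-\lambda)^2\leq1-\lambda^2$ on that interval,
$$\|b(t)-b(t')\|^2\leq\|b(t)\|^2-\|b(t')\|^2 .$$
Select one date for each combination of parity and value of $\lfloor4\|b(t)\|^2/\eps\rfloor$ that occurs. This selects at most $2+8/\eps$ belief vectors, and every $b(t)$ is within $\sqrt\eps/2$ of one of them. Round their entries down to multiples of $\sqrt\eps/2$, and classify agents by the rounded entries. Every $b(t)$ is then within $\sqrt\eps$ of a vector that is constant on types, and $Eb(t)$ is the closest such vector.
\end{proof}

\end{document}
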